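# Sharp sparsity bounds for the solutions of the noise-aware $\ell_q$ optimization model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nonzero entries a global solution of the noise-aware $\ell_q$ $(0<q<1)$ model can have when the ideal signal is $N$-sparse and the mutual coherence is at most $M$. For $M\le 1/(2N-1)$, we find the worst-case excess over $N$ up to absolute constants, simultaneously in $q$, $M$ and $N$. It is finite even at $M=1/(2N-1)$, where stable recovery fails, and infinite for every larger $M$. We also find the exact leading constants as $MN\to0$, $N\to\infty$, and as $q\to1$. In the first limit, the $\ell_q$ model approximates the $\ell_0$ model with the sharp ratio $(2-q)^2/(4(1-q))$, which is $9/8$ for $q=1/2$. The corresponding ratio of the $\ell_1$ model is infinite.

## I. Introduction

Let $A\in\mathbb R^{m\times n}$ be a dictionary whose columns have unit length and satisfy $|A_i^TA_j|\le M$ for $i\ne j$. We observe $y=Ax_0+w$, where $\|x_0\|_0\le N$ and $\|w\|_2\le\sigma$. The sparsest explanation of the data solves
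$$(P_{0,\sigma}):\quad\min_x\|x\|_0\quad\text{s.t.}\quad\|y-Ax\|_2\le\sigma .$$
This problem is NP-hard [1], and it is often replaced by
$$(P_{q,\sigma}):\quad\min_x\|x\|_q\quad\text{s.t.}\quad\|y-Ax\|_2\le\sigma .$$

Most results on a solution $x^*$ of $(P_{q,\sigma})$ concern its distance to $x_0$. For $q=1$, coherence bounds on this distance were given in [2] and extended to the optimal range $M<1/(2N-1)$ in [3]. For $q<1$, Dong, Yang and Dai [4] gave a bound involving a parameter $\gamma$ such that
$$(\gamma N)^{1/q-1}\|x^*-x_0\|_1\le\|x^*-x_0\|_q. \tag{1}$$
Their bound improves on that of [2] when $\gamma>2$. They observed that $x^*$ must then have at least $N$ spurious entries, or *tails*, and appealed to numerical experiments for the plausibility of this. We therefore ask how many nonzero entries $x^*$ can actually have.

For $q=1$ there is no bound in terms of $M$ and $N$. If $A=I_n$, $y=\mathbf 1$ and $\sigma^2=n-N$, then an $N$-sparse vector is feasible, but the solution is $(1-\sqrt{1-N/n})\mathbf 1$. For $q<1$, the closest results that we know are the following.

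1. The columns used by $x^*$ are linearly independent, so $\|x^*\|_0\le m$ [5]. For polyhedral constraints, $\ell_q$ minimizers are sparsest once $q$ is below a threshold depending on the data [5], [6].
2. For *penalized* least squares, lower bounds on the nonzero entries [7] give support bounds depending on the data and the penalty [8]. Bounds of order $N$ hold for concave penalties [9] and for LASSO-type problems [10], [11], under eigenvalue conditions and when the penalty dominates the noise.

The second group does not transfer to $(P_{q,\sigma})$, whose solutions need not solve any $\ell_q$-penalized least-squares problem [12, Example 3.1].

Let $\mathcal K=\mathcal K(q,M,N)$ be the supremum of $\|x^*\|_0$ over all dimensions, all $A,x_0,w$ and $\sigma>0$ as above, and all global solutions $x^*$. Since $x_0$ may be a solution of $(P_{0,\sigma})$, the ratio $\mathcal K/N$ measures how well $(P_{q,\sigma})$ approximates that problem. Requiring $m\ll n$ does not change $\mathcal K$, because one can append an incoherent overcomplete diagonal block on which $y$ vanishes.

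Throughout, $N\ge2$, $M>0$, $0<q<1$, and
$$p=1-q,\qquad \mu=\frac M{1+M},\qquad\theta=\mu N,\qquad\delta=1-2\theta,$$
$$\rho=\frac\theta{1-\theta},\qquad\Lambda=\delta+p\ln\frac{\mathrm e}p,\qquad\kappa_q=\frac{(2-q)^2}{4p}=1+\frac{q^2}{4p}.$$
The condition $M\le1/(2N-1)$ is equivalent to $\delta\ge0$. Our main result is that, with absolute implied constants,
$$\mathcal K-N\asymp1+\frac{Nq(q+\theta)}{p\Lambda}\quad\text{if }\delta\ge0,\qquad\qquad\mathcal K=\infty\quad\text{if }\delta<0.$$
No margin between $\sigma$ and $\|w\|_2$ is needed, and the entries of $x_0$ may be arbitrarily small.

Section II develops the optimality conditions and the extremal dictionaries. Section III proves the theorems and applies them to $\gamma$, and Section IV contains closing remarks.

## II. Some basic lemmas

In this section $\delta\ge0$. Let $x\neq0$ be a global solution with support $T$, and put
$$G=\frac{A^TA}{1+M},\qquad c=\frac{A^T(y-Ax)}{1+M},\qquad\|h\|_G^2=h^TGh .$$
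All entries of $I-G$ have modulus at most $\mu$. This and Gershgorin's theorem give
$$\|h-Gh\|_\infty\le\mu\|h\|_1,\qquad\|h\|_G^2\le\big(1+(\|h\|_0-2)\mu\big)\|h\|_2^2. \tag{2}$$

No vector $x'$ with $\|x'\|_q\le\|x\|_q$ is strictly feasible, since it could be scaled down. Hence $\|y-Ax\|_2=\sigma$, and
$$\|x+h\|_q\le\|x\|_q\quad\Longrightarrow\quad2c^Th\le\|h\|_G^2. \tag{3}$$
Thus $x$ minimizes the residual over an $\ell_q$ ball. On the coordinates $T$, this constraint is smooth near $x$ with nonzero gradient. So there is a multiplier $\nu\ge0$ with
$$c_j=\nu\operatorname{sgn}(x_j)|x_j|^{-p},\qquad j\in T. \tag{4}$$

For the first three lemmas, assume $K:=|T|>N$. Let $i_1,i_2$ index the smallest and second smallest nonzero moduli of $x$, and rescale the data so that $|x_{i_2}|=1$. Put $T'=T\setminus\{i_1\}$, $b=1+\nu$ and $\psi_j=|x_j|+|c_j|$.

**Lemma II.1.**

(a) If $i\in T$ and $|x_j|\le|x_i|$, then $\psi_j\le\psi_i$.

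(b) We have $\nu\le1/p$ and $\|c\|_\infty\le b\le2/p$.

(c) Let $i\in T$, and let $\pi$ be a probability vector on $T\setminus\{i\}$. Define $h$, supported on $T$, by $h_i=-x_i$ and $h_j=q^{-1}\pi_j|x_i|^q|x_j|^p\operatorname{sgn}(x_j)$ for $j\ne i$. Then $\|h\|_G^2\ge2(p/q)\nu|x_i|^q$.

*Proof.* (a) For equal moduli, use (4). Otherwise let $t=|x_i|-|x_j|>0$ and exchange the two moduli, keeping the signs. If $x_j=0$, give the new entry a sign agreeing with $c_j$. By (2) and (3), $2t(|c_j|-|c_i|)\le2t^2$, as claimed.

(b) Suppose $|x_{i_1}|<1$. By (a), the convex function $t+\nu t^{-p}$ is no larger at $|x_{i_1}|$ than at $1$. Its derivative $1-p\nu$ at $1$ is therefore nonnegative. If $|x_{i_1}|=1$, change the two unit moduli to $(1\pm t)^{1/q}$. Then (2) and (3) give $2\nu pt^2/q^2\le2t^2/q^2+O(t^3)$, so again $p\nu\le1$. Finally, $|c_j|\le\nu$ on $T'$, and $|c_j|\le\psi_{i_2}=b$ elsewhere.

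(c) By concavity, $|x_j+h_j|^q\le|x_j|^q+\pi_j|x_i|^q$ for $j\in T\setminus\{i\}$. So (3) applies, and $c^Th=(1/q-1)\nu|x_i|^q$. ∎

Choose $S\supseteq\operatorname{supp}x_0$ with $|S|=N$, and let $z$ be the least-squares fit of $y$ supported on $S$. It is feasible, so $\|x\|_q\le\|z\|_q$. Put
$$d=x-z,\qquad U=T\setminus S,\qquad\tau=\mu\|d\|_1,\qquad L=b+\tau>1 .$$
The normal equations say that $(Gd)_S=-c_S$. Together with (2) and the feasibility of $z$, this gives
$$|d_i|\le|c_i|+\tau\le L\quad(i\in S),\qquad\|d\|_G^2+2c^Td\le0. \tag{5}$$
We also use the following consequence of the convexity of $t^{-p}$:
$$|t|^q\ge(1+p)t-pt^2,\qquad t\in\mathbb R. \tag{6}$$

The next lemma bounds $K$ even when $d$ is arbitrarily large, as it may be for $\delta=0$.

**Lemma II.2.** We have $\|d\|_1\le3NL$, $\ 2\delta L\le5b$, and
$$K-1\le\min\Big\{N+NL,\ \ 9N+\frac{12Nb}{p\ln L},\ \ N+qN\Big(20+\frac{12b}p\Big)\Big\}. \tag{7}$$
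If $\theta\le1/4$, then $L\le4b$ and $\tau\le12\theta b$.

*Proof.* Put $t_j=|x_j|/L$ and $\beta=b/L$. The functions
$$f_1(t)=t^q-t+p(t^2-t),\qquad f_2(t)=1+t^q-(1+t)^q$$
are nonnegative for $t\ge0$. From $\|x\|_q\le\|z\|_q$ and $|z_i|\le|x_i|+L$, we get
$$\sum_Ut_j^q+\sum_Sf_2(t_j)\le N. \tag{8}$$
By (5), the normal equations and $c_U^Tx_U\ge0$, we have $c_S^Td_S+\|x_U\|_2^2-\tau\|x_U\|_1\le0$. Therefore
$$\sum_U(t_j^2-t_j)\le N\beta. \tag{9}$$
Since $\|d\|_1=NL(1-\beta)/\theta$, $\ \|d_S\|_1\le NL$ and $1/\theta\ge2+2\delta$, we also have
$$\sum_Ut_j\ge N\big(1-2\beta+2\delta(1-\beta)\big). \tag{10}$$

From $f_1\ge0$, (8) and (9) we get $\sum_Ut_j\le2N$. Hence $\|d\|_1\le3NL$ and $\tau\le3\theta L$, which gives the assertions for $\theta\le1/4$. Combining (8)–(10) yields
$$0\le\sum_Uf_1(t_j)+\sum_Sf_2(t_j)\le N\big(3\beta-2\delta(1-\beta)\big). \tag{11}$$
In particular, $2\delta\le5\beta$.

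Let $T_0=\{j\in T':t_j\le1/8\}$. For $t\le1/8$ we have $t^q-t\ge pt\ln8\ge2pt$, so both $f_1(t)$ and $f_2(t)$ are at least $(t^q-t)/2$. If $T_0\neq\emptyset$, its values $t_j$ lie in $[1/L,1/8]$. At both ends of this interval, the concave function $t^q-t$ is at least $p\ln L/(2L)$. Thus (11) gives
$$|T_0|\ln L\le12Nb/p .$$
By (8), $|U\cap T'|\le NL^q$ and $|T'\setminus T_0|\le N+8N$. This proves the first two bounds in (7).

For the third, insert $t^q\ge1-(1-t^q)_+$ and $f_2(t)\ge1-q-(1-t^q)_+$ into (8), on $U$ and $S\cap T$ respectively. We obtain
$$K-N\le qN+\sum_T(1-t_j^q)_+\le qN+1+9Nq\ln8+q|T_0|\ln L,$$
and $1+9\ln8<20$. ∎

**Lemma II.3.** There is $W\in(0,N]$ such that
$$K-N-1\le q\nu(W+1)+qN\tau,\qquad\nu\le\frac{q(1+\theta)}{2p}\Big(1+\frac1{q^2W}\Big).$$

*Proof.* Choose $H$ with $S\cap T'\subseteq H\subseteq T'$ and $|H|=N$, and put $W=\sum_{j\in H\setminus\{i_2\}}|x_j|^{-2p}$. Match $S$ bijectively with $H$, fixing $S\cap T'$. If $i$ is matched with $j$, then $|x_i|\le|x_j|$. So (5) and Lemma II.1(a) give $|z_i|\le\psi_j+\tau$. By concavity and $|x_j|\ge1$,
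$$|z_i|^q\le|x_j|^q+q\nu|x_j|^{-2p}+q\tau .$$
Sum over $S$ and use $\|z\|_q^q\ge\|x\|_q^q\ge\|x_H\|_q^q+K-N-1$ to get the first claim.

For the second, apply Lemma II.1(c) with $i=i_2$ and $\pi_j=|x_j|^{-2p}/W$ on $H\setminus\{i_2\}$. Here $\|h\|_2^2=1+1/(q^2W)$, and $\|h\|_G^2\le(1+\theta)\|h\|_2^2$ by (2). ∎

We turn to lower bounds. Let $B$ be an $N\times N$ matrix with $B^TB=(1+M)I-M\mathbf 1\mathbf 1^T$. The smallest eigenvalue of $B^TB$, with eigenvector $\mathbf 1$, is
$$\lambda=1-(N-1)M=(1+M)(1-\theta)\in(1/2,1).$$
The scalar calculation in the next proof is the one behind the $\ell_q$ thresholding rule [13].

**Lemma II.4.** $\mathcal K\ge\max\{N+1,\ \lfloor\kappa_qN(1+q\theta/4)\rfloor\}$.

*Proof.* Take $A=\operatorname{diag}(B,I_k)$ and $y=(\alpha B\mathbf 1,\eta\mathbf 1)$ with $\alpha,\eta>0$. Call $\|y\|_2^2-\|y-Ax\|_2^2$ the gain of $x=(u,v)$. It is at most
$$\lambda\sum_i(2\alpha|u_i|-u_i^2)+\sum_j(2\eta|v_j|-v_j^2). \tag{12}$$
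The vector $x_0=(\alpha\mathbf 1,0)$ has gain $N\lambda\alpha^2$.

First let $\eta=1$, $\alpha=\lambda^{-1/(2-q)}$ and $k=\lfloor\kappa_qN(1+q\theta/4)\rfloor$. Choose $\sigma$ so that feasibility means gain at least $k/\kappa_q$. Then $x_0$ is feasible, because
$$\lambda\alpha^2=\lambda^{-q/(2-q)}\ge1+q(N-1)M/2\ge1+q\theta/4 .$$
The maximum $\chi$ of $(2t-t^2)/t^q$ over $t>0$ is attained at $t_*=2p/(2-q)$, and $2t_*-t_*^2=1/\kappa_q$. By (12), every $x$ has gain at most $\chi\|x\|_q^q$. The vector $(0,t_*\mathbf 1)$ attains equality and has gain $k/\kappa_q$. It is therefore a solution with $k$ nonzero entries.

Next let $\eta<1$, $\alpha=\lambda^{-1/2}$ and $k=N+1$, and let feasibility mean gain at least $N$. In (12), each $u_i$ contributes at most $1$ and each $v_j$ at most $\eta^2$. So $x_0$ is the only feasible $N$-sparse vector, and $\|x_0\|_q^q=N\alpha^q>N$. For $\eta$ near $1$, take $u=0$ and $v=(\eta,\dots,\eta,t)$, where $t$ is the smaller root of $2\eta t-t^2=N(1-\eta^2)$. This vector is feasible, and $\|v\|_q^q\to N$ as $\eta\to1$. Hence no solution is $N$-sparse when $\eta$ is close to $1$. ∎

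**Lemma II.5.**

(a) If $\Lambda\le1/30$, then $\mathcal K\ge N/(16800\,p\Lambda)$.

(b) For fixed $M,N$ with $\delta>0$, we have $\liminf_{q\to1}p\mathcal K\ge(N-\rho)/(4\delta)$.

*Proof.* Put $\omega^2=1-\rho M\in[2/3,1]$. For $g>0$ and a large $k$, take
$$A=\begin{pmatrix}B&\frac\rho NB\mathbf 1\mathbf 1^T\\0&\omega I_k\end{pmatrix},\qquad y=\begin{pmatrix}B\mathbf 1\\\omega g\mathbf 1\end{pmatrix},\qquad x_0=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad\sigma^2=k\omega^2g^2 .$$
Since $\rho\lambda=NM$, the columns have unit length, and their inner products are $\pm M$ or $\rho M\le M$. For $x=(u,v)$, write
$$s=\frac1N\sum_jv_j,\qquad\xi=u-(1-\rho s)\mathbf 1,\qquad\bar\xi=\frac1N\sum_i\xi_i .$$
Feasibility means
$$\|B\xi\|_2^2+\omega^2\|v\|_2^2-2\omega^2gNs\le0. \tag{13}$$

Let $x$ be a solution. We take $k$ large enough to exceed the claimed bounds and to accommodate the competitors below. We may then assume that $v$ has a zero entry.

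Suppose that $r$ entries of $v$ equal $t>0$. Replace them by $r+1$ entries equal to $t(r/(r+1))^{1/q}$. This preserves $\|x\|_q$, lowers $\|v\|_2^2$ by at least $rt^2/(r+1)$, and lowers $Ns$ by some $D\in[0,tp/q]$. The left side of (13) changes by at most
$$2D(\omega^2g+\rho\lambda|\bar\xi|)+D^2-\omega^2rt^2/(r+1).$$
By (3) the change is nonnegative, so
$$t\Big(\frac{r\omega^2}{r+1}-\frac{p^2}{q^2}\Big)\le\frac{2p}q\big(\omega^2g+\rho\lambda|\bar\xi|\big). \tag{14}$$

(a) Let $\varepsilon=12\Lambda\le2/5$ and $g=\varepsilon^2$. Consider the competitor with $u=0$ in which $v$ spreads the total $V=N(1-\varepsilon/2)/\rho$ evenly over $\lceil V/g\rceil$ entries. These entries lie in $[g/2,g]$, and $\xi=-(\varepsilon/2)\mathbf 1$. The left side of (13) is at most $N\varepsilon^2/4-\omega^2gV<0$, so the competitor is feasible. Since $\ln(1/\rho)\le3\delta$ and $\varepsilon\ge p$,
$$\|x\|_q^q\le V(2/g)^p\le N\exp(-\varepsilon/2+3\Lambda)\le N(1-\varepsilon/5).$$

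For the solution $x$, (13) gives $\|\xi\|_2^2\le4gNs$, $\ |\bar\xi|\le2\varepsilon\sqrt s$ and $\|v\|_2^2\le2gNs$. If $s\le1$, then $1-\rho s\in[0,1]$, and summing (6) gives
$$\|u\|_q^q\ge N(1-\rho s)-2N|\bar\xi|-p\|\xi\|_2^2,\qquad\|v\|_q^q\ge(1+p)Ns-p\|v\|_2^2 .$$
As $6g\le1$, we get $\|x\|_q^q\ge N(1-4\varepsilon\sqrt s)$. Hence $s\ge1/400$ in all cases.

By (14) with $r=1$ and $p\le1/30$, every positive entry of $v$ is at most $7p\varepsilon(\varepsilon+2\sqrt s)$. The number of such entries is therefore at least
$$\frac{Ns}{7p\varepsilon(\varepsilon+2\sqrt s)}\ge\frac N{1400\,p\varepsilon}.$$

(b) Put $\zeta=1-\rho>0$ and $g=\lambda\zeta^2/\omega^2$. Now (13) implies
$$\zeta s\ge\frac{\bar\xi^2}{2\zeta}+\frac{\zeta\|v\|_2^2}{2gN}.$$
The entries of $x$ sum to $N(1+\zeta s+\bar\xi)$, so
$$\|x\|_q\ge N\Big(1-\frac\zeta2\Big)+\frac{N(\bar\xi+\zeta)^2}{2\zeta}+\frac{\zeta\|v\|_2^2}{2g}.$$
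For $0<\zeta'<\zeta$, take a competitor with $s=1/2$, $\xi=-\zeta'\mathbf 1$, and $v$ spread evenly over a large fixed number of entries. It is feasible and nonnegative, and its $\ell_q$ quasi-norm tends to $N(1+\zeta/2-\zeta')$ as $q\to1$. Since $\zeta'$ is arbitrary, the solutions satisfy
$$\bar\xi\to-\zeta,\qquad\|v\|_2\to0,\qquad\liminf s\ge1/2 .$$

By (4), the quantity $\omega^2v_j+(1+M)\nu v_j^{-p}$ is the same for all positive $v_j$. These entries thus take at most two values. Fix $r$. A value taken fewer than $r$ times contributes $o(1)$ to $Ns$. By (14), any other value is at most $(1+1/r+o(1))\,2p\lambda\zeta/\omega^2$. Hence
$$\liminf_{q\to1}p\mathcal K\ge\frac r{r+1}\cdot\frac{N\omega^2}{4\lambda\zeta}.$$
Let $r\to\infty$, and use $N\omega^2=(1+M)(N-\rho)$ and $\lambda\zeta=(1+M)\delta$. ∎

## III. Main results and their analysis

### A. Main results

**Theorem III.1.** There are absolute constants $C_1,C_2>0$ such that the following holds for all $N\ge2$ and $0<q<1$.

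(a) If $0<M\le1/(2N-1)$, then
$$\max\{1,C_1\Phi\}\le\mathcal K-N\le1+C_2\Phi,\qquad\text{where }\ \Phi=\frac{Nq(q+\theta)}{p\Lambda}.$$
Moreover, $\mathcal K\le1+39N/(p\Lambda)$, and $\mathcal K=N+1$ whenever $q<1/(50N)$.

(b) If $M>1/(2N-1)$, then $\mathcal K=\infty$.

*Proof.* **Upper bounds.** Let $K>N$. The first bound in (7) and $\delta L\le5/p$ give $\delta(K-1)\le6N/p$. Next, use the first bound in (7) if $L\le\mathrm e/p$, and the second otherwise. Since $p\ln(\mathrm e/p)\le1$, both cases give
$$p\ln(\mathrm e/p)\,(K-1)\le33N/p .$$
Adding the two estimates yields $K-1\le39N/(p\Lambda)$. For $q\ge1/8$, this is at most $39\cdot64\,\Phi$.

Now let $q\le1/8$, so that $b\le15/7$ and $\Phi\ge Nq(q+\theta)/2$. The third bound in (7) gives
$$K-N-1\le50qN .$$
This suffices when $\theta\ge1/4$. With Lemma II.4, it also shows that $\mathcal K=N+1$ for $q<1/(50N)$. When $\theta\le1/4$, Lemmas II.2 and II.3 give
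$$K-N-1\le\tfrac57(q^2N+1)+\tfrac17+26qN\theta\le\tfrac67+26Nq(q+\theta).$$
The left side is an integer, so it is at most $182Nq(q+\theta)\le364\,\Phi$.

**Lower bounds.** Since $\kappa_q\ge1/(4p)$,
$$X:=\kappa_qN(1+q\theta/4)-N\ge\frac{Nq(q+\theta)}{16p}=\frac{\Lambda\Phi}{16}.$$
Lemma II.4 gives $\mathcal K-N\ge\max\{1,\lfloor X\rfloor\}\ge\Lambda\Phi/32$. This suffices if $\Lambda\ge1/33600$. Otherwise Lemma II.5(a) gives $\mathcal K\ge N/(16800p\Lambda)\ge2N$, and so $\mathcal K-N\ge\mathcal K/2\ge\Phi/50400$.

**Beyond the threshold.** Let $a_1,\dots,a_{2N}$ be the unit vertices of a regular simplex centered at $0$. Their inner products equal $-1/(2N-1)$. Let $f_1,\dots,f_k$ be orthonormal vectors orthogonal to them. For $\eta,\beta>0$, put
$$a=a_{2N}-\eta\sum_{i\le N}a_i-\beta\sum_jf_j,\qquad A=[a_1,\dots,a_{2N-1},\ a/\|a\|_2,\ f_1,\dots,f_k].$$
The kernel of $A$ is spanned by
$$h=\big((1+\eta)\mathbf 1_N,\ \mathbf 1_{N-1},\ \|a\|_2,\ \beta\mathbf 1_k\big).$$
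At $\beta=0$, we have $\|a\|_2=1+\eta N/(2N-1)+O(\eta^2)$. Choose first $\eta$ and then $\beta$ small. Then the coherence is below $M$, and
$$Q:=N-1+\|a\|_2^q+k\beta^q<P:=N(1+\eta)^q .$$

Let $x_0=((1+\eta)\mathbf 1_N,0)$ and $y=Ax_0$. We have $\|x_0-th\|_q^q=|1-t|^qP+|t|^qQ\ge Q$, with equality only at $t=1$. Thus $x_0-h$ is the unique solution for $\sigma=0$, and it has $N+k$ nonzero entries. The solutions for $\sigma>0$ have quasi-norm at most $\|x_0-h\|_q$, so by compactness they converge to $x_0-h$ as $\sigma\to0$. Hence $\mathcal K\ge N+k$ for every $k$. ∎

The second theorem identifies the leading constants.

**Theorem III.2.** Let $N\ge2$ and $0<M\le1/(2N-1)$.

(a) There is $C(q)$, depending only on $q$, such that
$$\lfloor\kappa_qN\rfloor\le\mathcal K\le\kappa_qN+C(q)(1+MN^2).$$

(b) For fixed $N$ and $M<1/(2N-1)$,
$$\lim_{q\to1}(1-q)\mathcal K=\frac{N-\rho}{4\delta}=\frac{N(1+M)(1-NM)}{4\big(1-(N-1)M\big)\big(1-(2N-1)M\big)}.$$

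*Proof.* The lower bounds are in Lemmas II.4 and II.5(b).

(a) By Theorem III.1, we may assume $\theta\le1/4$. Let $K>N$. Then $L\le8/p$ and $\tau\le24\theta/p$. By (2), (5) and Lemma II.2,
$$\sum_i(d_i^2+2c_id_i)\le\mu\|d\|_1^2\le9\theta NL^2 .$$
The summand is at least $1+2\nu$ on $T'\setminus S$, and at least $-\nu^2$ on $S\cap T'$. On $S\setminus T'$ it is at least $-b^2=-\nu^2-(1+2\nu)$, and elsewhere it is nonnegative. Therefore
$$K-N-1\le\frac{N\nu^2}{1+2\nu}+9\theta NL^2. \tag{15}$$

If $W\le qN/4$, then Lemma II.3 and $\nu\le1/p$ give $K-N-1\le Nq^2/(4p)+q/p+qN\tau$, which suffices. If $W>qN/4$, Lemma II.3 gives
$$\nu\le\frac q{2p}+O_q(\theta+1/N).$$
The function $t^2/(1+2t)$ is increasing and $\tfrac12$-Lipschitz for $t\ge0$, and equals $\kappa_q-1$ at $t=q/(2p)$. So (15) and $\theta\le MN$ prove (a).

(b) Take instances with $K=\mathcal K$ and let $q\to1$. We bound the weighted total of the tails from above, and almost every individual tail from below.

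By Lemma II.4, $K\to\infty$. Lemma II.2 then shows that $\nu\to\infty$ and that $|x_j|\le3NL=O(1/p)$ on $U$. Consequently, uniformly in $j$,
$$\nu|x_j|^q\ge(1-o(1))\,b|x_j|\ \text{ on }U,\qquad|x_j|^p=1+o(1)\ \text{ on }U\cap T'. \tag{16}$$

Put $\tilde A=A/\sqrt{1+M}$. For $j\in U$, decompose
$$a_j:=\operatorname{sgn}(x_j)\tilde A_j=\tilde A_S\phi_j+a_j^\perp,$$
with $a_j^\perp$ orthogonal to the range of $\tilde A_S$. As in [14], the Neumann series for $G_{SS}^{-1}$ gives $\rho_j:=\|\phi_j\|_1\le\rho<1$. Also $\|\tilde A_S\phi\|_2^2\ge(1-\theta)\|\phi\|_1^2/N$ for every $\phi$. Thus
$$\|a_j^\perp\|_2^2\le R(\rho_j),\qquad R(t):=1-\mu-(1-\theta)t^2/N .$$

Let $\phi=d_S+\sum_U|x_j|\phi_j$. Then $\|d\|_G\ge\|\tilde A_S\phi\|_2$, and (5) gives
$$\begin{aligned}2\nu\|x_U\|_q^q&\le2b\sum_U\rho_j|x_j|+2b\|\phi\|_1-\frac{1-\theta}N\|\phi\|_1^2\\&\le2b\sum_U\rho_j|x_j|+\frac{b^2N}{1-\theta}.\end{aligned}$$
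By (16),
$$\sum_U(1-\rho_j)|x_j|\le(1+o(1))\frac{\nu N}{2(1-\theta)}. \tag{17}$$

Fix $\eta>0$ and an integer $r\ge2$. Partition the unit ball of the range of $\tilde A_S$ into cells of diameter at most $\sqrt\eta$, with the number of cells depending only on $N$ and $\eta$. Let $J\subseteq U\cap T'$ consist of $r$ indices whose points $\tilde A_S\phi_j$ lie in one cell, and let $\bar a$ be the mean of the $a_j$ over $J$. Then
$$\sum_J\|a_j-\bar a\|_2^2\le\sum_J\big(\eta+\|a_j^\perp\|_2^2\big),$$
so some $i\in J$ has $\|a_i-\bar a\|_2^2\le R(\rho_i)+\eta$.

Apply Lemma II.1(c) to this $i$, with $\pi$ uniform on $J\setminus\{i\}$. By (16),
$$\|h\|_G\le|x_i|\Big(\frac r{r-1}\|a_i-\bar a\|_2+o(1)\Big),$$
and hence
$$2p\nu\le(1+o(1))\Big(\frac r{r-1}\Big)^2\big(R(\rho_i)+\eta\big)|x_i|. \tag{18}$$
The $o(1)$ term does not depend on $J$. So each cell contains fewer than $r$ indices violating (18), and (18) holds for all but $O(1)$ indices of $U$.

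The function $(R(t)+\eta)/(1-t)$ increases on $[0,1)$, since its derivative has the sign of $1-\mu+\eta-(1-\theta)t(2-t)/N>0$. Combining (17) and (18) therefore gives
$$\limsup_{q\to1}pK\le\Big(\frac r{r-1}\Big)^2\frac{N(R(\rho)+\eta)}{4(1-\theta)(1-\rho)}.$$
Finally, $NR(\rho)=N-\rho$ and $(1-\theta)(1-\rho)=\delta$. Let $r\to\infty$ and $\eta\to0$. ∎

### B. On the parameter $\gamma$ in (1)

Let $\|x_0\|_0=N$, $x^*\ne x_0$ and $\delta\ge0$. Denote by $N_c$ the number of locations of $x_0$ that $x^*$ detects. Hölder's inequality and (1) give $\gamma N\le\|x^*-x_0\|_0\le N+\mathcal K-N_c$. Thus
$$\gamma>2\quad\Longrightarrow\quad N_c<\mathcal K-N .$$

**Case 1:** $q<1/(50N)$. Here $\mathcal K=N+1$, so $\gamma>2$ is possible only if $x^*$ misses the entire support of $x_0$.

**Case 2:** $q=1/2$, $N\to\infty$ and $MN\to0$. Here $\mathcal K=(9/8+o(1))N$, so $\gamma\le17/8+o(1)$. Moreover, $\gamma>2$ forces $x^*$ to miss at least a fraction $7/8-o(1)$ of the support.

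Values above $2$ do occur. Let $8$ divide $N$, and take $n=17N/8$, $A=I_n$, $y=\mathbf 1$ and $\sigma^2=n-N$. Let $x_0$ be the indicator of $N$ coordinates, and let $x^*$ be $2/3$ times the indicator of the others. The gain argument of Lemma II.4 shows that $x^*$ solves $(P_{1/2,\sigma})$, and (1) holds with
$$\gamma=\tfrac47\Big(1+\tfrac98\sqrt{2/3}\Big)^2>2.1 .$$

In both cases, the regime $\gamma>2$ of [4] is confined to instances where support recovery has largely failed. The advantage of $q<1$ over $q=1$ in the worst-case support size needs no condition on $\gamma$.

## IV. Conclusion

The solutions of the noise-aware $\ell_q$ model obey a dimension-free sparsity bound exactly when $M\le1/(2N-1)$. We found the order of the best bound throughout this range, and its leading constant in two limits. As $q\to1$, the ratio $\mathcal K/N$ grows like $1/p$ below the critical coherence and like $1/(p^2\ln(1/p))$ at it.

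The absolute constants in Theorem III.1 have not been optimized, and we have not determined the leading constant at the critical coherence. The proofs use global optimality, so they do not cover all stationary points that an algorithm may return.
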